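# THE SLOPE OF THE QUADRATIC OT-PROFILE OF UNIFORM SAMPLES ON THE TORUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The OT-profile records the cost of optimally transporting a mass of $\alpha$, for every $\alpha$. A rise in its derivative is used to detect outliers, so one needs to know how far the derivative rises when there are none. We determine this for two independent uniform samples of size $n$ on the flat $d$-dimensional torus, with squared distance as the cost. Up to constant factors, in probability, the derivative at mass $1-\varepsilon$, for $1/n\le\varepsilon<1/2$, is $n^{-2/d}\max(\varepsilon,n^{-1/2})^{1-4/d}$ if $d\le3$, is $n^{-1/2}\log(1/\varepsilon)$ if $d=4$, and is $(\log(1/\varepsilon)/n)^{2/d}$ if $d\ge5$. For these samples we obtain a sharp outlier lemma and the sharp uniform size of the optimal dual weights. The proof rests on two facts. For any bounded costs without ties, the cells defined by suitable optimal dual weights have exactly Dirichlet or exponential masses. For quadratic partial transport from Lebesgue measure with a damping term, the influence of one point on local averages of the dual solution obeys a Green's function bound, whatever the positions and masses of the other points.

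## 1 INTRODUCTION

Let $A$ and $B$ be sets of $n$ points, each point having a mass of $1/n$. For $\alpha\in[0,1]$, let $\omega(\alpha)$ be the least cost of transporting a mass of $\alpha$ from $B$ to $A$. The function $\omega$ is the *OT-profile*. It is convex, and it is linear between consecutive multiples of $1/n$. Let $\Delta_k$ be the value of its derivative $D\omega$ on the $k$-th such interval from the right. Equivalently, $\Delta_k$ is the net cost of the $k$-th last augmenting path of the Hungarian algorithm.

Caffarelli & McCann (2010) and Figalli (2010) developed the continuous theory of partial transport. Phatak et al. (2023) gave algorithms for the discrete profile, and Angrick et al. (2026) gave a near-linear algorithm on the line. Phatak et al. also proposed to locate outliers and class priors by a rise in $D\omega$. Their outlier lemma says that if the inliers have mass $\alpha^*$ and transport cost $w$, then $D\omega(\alpha^*-\varepsilon)\le w/\varepsilon$. Outliers that are more expensive than this bound produce a visible rise. The strength of the method therefore depends on the true size of $D\omega$ on clean data.

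For uniform samples and squared distances, $w$ has order $1/n$, $(\log n)/n$ and $n^{-2/d}$ for $d=1$, $d=2$ and $d\ge3$ respectively (Ajtai et al., 1984; Ambrosio et al., 2019). Convergence rates for partial transport costs appear in Nietert et al. (2023) and Raghvendra et al. (2024). For $d\ge3$, however, discarding a small mass changes the cost only at lower order, so such estimates do not determine the derivative. The best upper bound we know for $d\ge3$ is $w/\varepsilon$. The derivative is also the range of the dual weights. For those, stability estimates for transport maps (Manole et al., 2024) give the scale $n^{-1/d}$ in mean square. Goldman et al. (2021) give finer estimates on the displacement when one of the two measures is Lebesgue measure.

**Our Contributions:** Define
$$
R_d(n,k)=n^{-2/d}\cdot\begin{cases}\big(n/\max(k,\sqrt n)\big)^{4/d-1},& d\le3,\\ \log(n/k),& d=4,\\ (\log(n/k))^{2/d},& d\ge5.\end{cases}
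$$

- We determine the order of every slope in the right half of the profile, including the last one.

  **Theorem 1.1.** *Let $A$ and $B$ be independent samples of $n$ independent uniform points of $(\mathbb R/\mathbb Z)^d$, with squared distance as the cost. For every $\eta>0$ there are $c,C>0$, depending only on $d$ and $\eta$, such that for each $1\le k\le n/2$,*
  $$\Pr\big[c\,R_d(n,k)\le\Delta_k\le C\,R_d(n,k)\big]\ge1-\eta.$$

  For $d\le3$, clean data alone make the derivative rise like a power of $n/k$. For $d\ge5$, even the last augmenting path costs only a constant times the largest squared nearest-neighbor distance.

- *Outlier Lemma:* For these samples and $d\ge4$, the dependence of the required separation on $1/\varepsilon=n/k$ drops from linear to at most logarithmic.

  **Corollary 1.2.** *Let $A$ be as in Theorem 1.1. Let $B$ consist of at most $n$ independent uniform inliers and any finite set of outliers, all of mass $1/n$. With probability at least $1-\eta$ the following holds. If $t\ge C\,R_d(n,k)$ and every edge from an outlier to $A$ costs more than $t$, then an optimal plan at the last $\alpha$ with $D\omega(\alpha)\le t$ moves no outlier mass and leaves less than $k/n$ of the inlier mass.*

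  With $n$ inliers, Theorem 1.1 shows that no threshold of smaller order works.

- We obtain the uniform size of the dual weights, that is, of the empirical Kantorovich potentials.

  **Corollary 1.3.** *In the setting and the sense of Theorem 1.1, the smallest sup-norm of an optimal dual solution of the full transport problem has order $n^{-1/2}$ for $d\le3$, order $n^{-1/2}\log n$ for $d=4$, and order $((\log n)/n)^{2/d}$ for $d\ge5$.*

- We prove an exact law for the dual weights, for any distribution and any bounded costs without ties (Theorem 3.1). It replaces the sample $B$ by its distribution, and the unit masses on $A$ by exponential random variables. We then prove a deterministic decay bound for a damped version of the resulting problem (Lemma 4.1).

We do not identify the constants, and we do not prove the rates for other distributions or costs.

**Origin of the ideas:** The linearization of Caracciolo et al. (2014) suggests that the dual solution behaves like the inverse Laplacian of white noise. That field has bounded large-scale fluctuations exactly when $d\ge5$, as in the random-field surfaces of Dario et al. (2023). We use this only as motivation. Lemma 3.2 is a variant of a fact about triangulations of a product of simplices (Postnikov, 2009), and on the line Theorem 3.1(A) is the classical law of uniform spacings. Lemma 2.1 is in the spirit of Li & Nochetto (2021). Lemma 2.2 adapts the measure estimates of Caffarelli & Gutiérrez (1997) and Savin (2007). Lemma 4.1 is modeled on the Green's function bounds of Littman et al. (1963) and Tian & Wang (2008), but it assumes no regularity of the target measure.

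## 2 PRELIMINARIES

We rescale the torus to $\mathbb T=(\mathbb R/N\mathbb Z)^d$ with $N=n^{1/d}$ and use the cost $c(a,b)=|a-b|^2/2$. Let $w_j$ be the least cost of a matching of size $j$, and let
$$\lambda_k=w_{n-k+1}-w_{n-k}=n^{2/d}\Delta_k/2.$$
Constants in $\lesssim$ depend only on $d$, and on $\eta$ or a moment order $q$ where these occur. We assume $n$ is large. For bounded $n$ the theorem holds because $\lambda_k$ is bounded and almost surely positive.

**Free points:** The *$\lambda$-optimal matching* minimizes the sum of $c(a,b)-\lambda$ over its edges. For fixed $\lambda$ it is almost surely unique, and it has no edge of cost above $\lambda$. Let $U(\lambda)$ be the number of points of $A$ that it leaves free. When $|A|=|B|=n$, we have $U(\lambda)\ge k$ if and only if $\lambda_k>\lambda$.

Inserting a point changes this matching along one alternating path that starts at the new point. So the size of the matching grows by $0$ or $1$, and $U$ changes by at most $1$. The Efron–Stein inequality gives
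$$\operatorname{Var}U(\lambda)\lesssim n.\tag{1}$$

**Heights and cells:** Let $a_1,\dots,a_n$ be distinct points with *heights* $v\in[0,H]^n$, and put $\rho=\sqrt{2H}$. Add an option $0$ with height $v_0=0$ and cost $0$. Define
$$u(y)=\max\Big(0,\ \max_{i\ge1}\,[v_i-c(a_i,y)]\Big).$$
The *cell* $C_i$, for $0\le i\le n$, is the set where option $i$ attains this maximum. Its volume is $V_i$. Almost every $y$ lies in exactly one cell, whose index is $I(y)$. The function $u$ is $\rho$-Lipschitz. The map $Ty=y+\nabla u(y)$ sends $C_i$ to $a_i$ and fixes $C_0$, almost everywhere. Hence, for any function $\zeta$,
$$\int\zeta(Ty)\,dy=\sum_{i\ge1}V_i\,\zeta(a_i)+\int_{C_0}\zeta.\tag{2}$$
For $z\in\mathbb R^n$, let $V_i^\circ(z)$ be the cell volumes when option $0$ is omitted. They equal the $V_i$ after a large constant is added to all heights.

For a second height vector $v'$, we mark the corresponding objects with primes and set
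$$f=v'-v,\qquad g=u'-u,\qquad\beta=g-f_I.$$
Comparing the two maxima gives $f_I\le g\le f_{I'}$, so $0\le\beta\le f_{I'}-f_I$. Also $\nabla g=T'-T$. If a set $S$ of options satisfies $\min_{i\in S}f_i\ge\max_{i\notin S}f_i$, then the union of its cells can only grow:
$$\sum_{i\in S}V_i'\ge\sum_{i\in S}V_i.\tag{3}$$

The next two lemmas are proved in Section 7.1. In the second one we lift the points and their cells periodically to $\mathbb R^d$.

**Lemma 2.1.** *Let $v,v'\in[0,H]^n$. Let $Q$ be $\mathbb T$ or an axis-parallel cube of side at least $\rho$. For every measurable $S\subseteq Q$, we have $\big(\int_S|\nabla g|\big)^2\lesssim|Q|\int_S\beta$.*

**Lemma 2.2.** *Let $v,v'\in[0,H]^n$, $1\le K\le2^d$ and $R^2\ge640KH$. Suppose $f_i=M>0$, and $f_j\le KM$ for all lifted points within distance $R$ of $a_i$. Let $S$ be the set of those among them with $f_j\ge0.9M$. Suppose $V_j>0$ and $V_j'\le(1+\theta_j)V_j$ for $j\in S$, where $\theta_j\ge0$. Then*
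$$\sum_{j\in S}(1+\theta_jR^2/M)^d\min(V_j,V_j')\gtrsim R^d.$$

**The capacity problem:** Take capacities $\mu_i>0$ and a damping length $L\in[\rho,\infty]$. Put $\sigma(t)=1-(t-H/2)/L^2$, which lies in $[3/4,5/4]$ for $t\in[0,H]$. A *solution* is a vector $v\in[0,H]^n$ with
$$V_i\le\mu_i\sigma(v_i),\qquad\text{with equality if }v_i<H.\tag{4}$$
These are the optimality conditions for minimizing the convex function $\int u-\sum_i\mu_i\int_0^{v_i}\sigma$. So a solution exists, and it is unique when $L<\infty$.

When $L=\infty$, we call $r_i=\mu_i-V_i$ the *deficit* at $a_i$. The cells and deficits do not depend on the solution. Indeed, for two solutions, (4) gives $\int(f_{I'}-f_I)=\sum f_i(V_i'-V_i)\le0$. So $\beta=0$ and $I=I'$ almost everywhere.

## 3 EXACT LAW OF THE DUAL WEIGHTS

In this section $\nu$ is any probability measure, and $c_1,\dots,c_n\ge0$ are bounded functions giving the costs to $n$ fixed points. Put $c_0=0$. We assume there are *no ties*: for $i\ne j$, the law of $c_i-c_j$ under $\nu$ has no atoms. Given heights $v$ with $v_0=0$, option $i$ is *best* for $b$ if it maximizes $v_i-c_i(b)$. The set of such $b$ is the cell $C_i$.

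**Theorem 3.1.** *(A) Let $B$ consist of $n-1$ independent samples from $\nu$. There are heights $v=v(B)$ for which $(\nu(C_1),\dots,\nu(C_n))$ is uniform on the probability simplex. Moreover, for every $j$, the set $B$ can be matched to $\{1,\dots,n\}\setminus\{j\}$ using only best options.*

*(B) Let $B$ be a Poisson process of intensity $n\nu$ and let $\lambda>0$. There are heights $v(B)\in[0,\lambda]^n$ such that $i$ is free in the $\lambda$-optimal matching exactly when $v_i=\lambda$, with the following property. Put $r_i=0$ for matched $i$, and let the other $r_i$ be fresh independent standard exponentials. Then the variables $\mu_i=n\nu(C_i)+r_i$ are independent standard exponentials.*

For heights $v\le\lambda$, join each $b\in B$ to its best options. Then merge option $0$ and all options of height $\lambda$ into one *root*. For $k\in\mathbb Z_{\ge0}^n$, we call $v$ *$k$-tight* for $B$ if:

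- the resulting graph is a tree on the points of $B$ and the options;
- every $b\in B$ has at most two best options;
- each $i\ge1$ is the only best option of exactly $k_i$ points if $v_i<\lambda$, and of at most $k_i$ points if $v_i=\lambda$.

The following lemma is proved in Section 7.2.

**Lemma 3.2.** *Almost surely, a finite sample has exactly one $k$-tight vector for each $k$.*

**Proof of Theorem 3.1:** Let $v(B)$ be the $0$-tight vector. Match each non-root option to its parent in the tree. The other points of $B$ have $0$ as their only best option. By complementary slackness this is the $\lambda$-optimal matching, and its free options are those of height $\lambda$. All heights are non-negative.

Fix $k$. Call disjoint sets $B_1,\dots,B_n\subseteq B$ *admissible* if the heights $v=v(B\setminus\bigcup B_i)$ satisfy two conditions. First, $i$ is the only best option of each point of $B_i$. Second, $|B_i|\le k_i$, with equality if $v_i<\lambda$.

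For an admissible family, $v$ is $k$-tight for $B$, and $B_i$ consists of all points whose only best option is $i$. Conversely, removing these points turns a $k$-tight vector into a $0$-tight one. By Lemma 3.2, there is exactly one admissible family.

For (B), put $V_i=n\nu(C_i)$ and compute the expected number of admissible families by the multivariate Mecke formula (Last & Penrose, 2017):
$$1=\mathbb E\prod_{v_i<\lambda}\frac{V_i^{k_i}}{k_i!}\prod_{v_i=\lambda}\ \sum_{\ell\le k_i}\frac{V_i^\ell}{\ell!}=\mathbb E\prod_i\frac{\mu_i^{k_i}}{k_i!}.$$
The second equality is the binomial expansion of $(V_i+r_i)^{k_i}$. These are the moments of independent standard exponentials, and they determine the law.

For (A), take $\lambda$ larger than all costs, and take $m=n-1+\sum k_i$ samples. Each non-root option has its own parent, which has two best options. If no height were $\lambda$, a $k$-tight vector would therefore need at least $m+1$ points. So some height is $\lambda$, and option $0$ is never best. Counting the points again shows that exactly one height is $\lambda$ and that $|B_i|=k_i$ for all $i$. By symmetry of the sample,
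$$\frac{m!}{(n-1)!\prod_ik_i!}\ \mathbb E\prod_i\nu(C_i)^{k_i}=1.$$
These are the moments of the uniform law on the simplex. For $k=0$, rooting the tree at $j$ gives the required matching. ∎

We return to the torus and apply the theorem conditionally on $A$. Distinct points give no ties. From now on, unless stated otherwise, the $\mu_i$ are independent standard exponentials, independent of $A$. Let $m(\lambda)=\mathbb E\sum r_i$ be the expected total deficit in (4) with $H=\lambda$ and $L=\infty$. By (B), $m(\lambda)$ is the expected number of free points when $B$ is Poisson. Changing $|B|$ to $n$ gives
$$|\mathbb EU(\lambda)-m(\lambda)|\le\sqrt n.\tag{5}$$

## 4 INFLUENCE OF A SINGLE POINT

Put $\gamma=\max(d/3,\,d-2)$ and
$$\Gamma(x)=L^{2-d}\min\{(L/x)^\gamma,\ (L/x)^d\}.$$
For $d\ge3$, we have $\Gamma(x)\le x^{2-d}$. The following deterministic lemma is proved in Section 7.3.

**Lemma 4.1.** *Let $\rho\le L\le N$ and $0<\delta\le1/2$. For any distinct points and positive capacities, solve (4), and let $F_y$ be the average of $u$ over the ball of radius $\delta\rho$ around $y$. Deleting $a_k$ changes $F_y$ by at most $\mu_kG(a_k-y)$, where*
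$$G(x)=C_d\big[\Gamma(\rho+|x|)+\delta^{-d}\rho^2(\rho+|x|)^{-d}\big].$$

Dimension four is critical because $|x|^{2-d}$ is square integrable at infinity exactly when $d\ge5$. We use the lemma to find small heights whose cells have nearly the right volumes. Define
$$s=L^{2-d/2}\ \ (d\le3),\qquad s=\log n\ \ (d=4),\qquad s=(\log n)^{2/d}\ \ (d\ge5).$$
Given an event $\mathcal G$, write $\|z\|_q^q=\mathbb E\big[1_{\mathcal G}\,n^{-1}\sum_i\mu_i|z_i|^q\big]$.

**Lemma 4.2.** *Let $d\le3$ and $N^{1/11}\le L\le N$, or let $d\ge4$ and $L=N$. There are a random vector $z$ and an event $\mathcal G$ of probability at least $1-n^{-3}$ on which*
$$V_i^\circ(z)=\mu_i(1-z_i/L^2)\quad\text{for all }i.$$
*If $d\ge4$, then $\max|z_i|\lesssim s$ on $\mathcal G$. If $d\le3$, then $\max|z_i|\lesssim s\log n$ on $\mathcal G$, and $\|z\|_q\lesssim s$ for every fixed $q$.*

**Proof:** Let $K$ be a large constant. For $d\ge4$, take $H=Ks$ and $\delta=1/64$. For $d\le3$, take $H=Ks\log n$ and $\delta=s/H$. Let $v$ solve (4). The mean $\bar F=\mathbb EF_y$ does not depend on $y$.

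*Concentration.* Reveal the pairs $(a_i,\mu_i)$ one at a time. By Lemma 4.1, each martingale difference of $F_y$ has conditional $q$-th absolute moment at most $2^qq!\,(\sup G)^{q-2}n^{-1}\int G^2$, for $q\ge2$. Bernstein's inequality gives
$$\Pr[|F_y-\bar F|>x]\le2\exp\Big(-c\min\Big\{\frac{x^2}{\int G^2},\ \frac{x}{\sup G}\Big\}\Big).\tag{6}$$
For large $n$, the following bounds hold up to constants independent of $K$.

| | $\int G^2$ | $\sup G$ |
|---|---|---|
| $d\le3$ | $s^2$ | $s$ |
| $d=4$ | $\log n$ | $\rho^{-2}$ |
| $d\ge5$ | $\rho^{4-d}$ | $\rho^{2-d}$ |

The first row uses that $1/\delta$ and $\rho/L^{1-d/4}$ are polylogarithmic. For $x=H/16$, the minimum in (6) is $\gtrsim K\log n$ in all three cases.

We have $|u(y)-F_y|\le2\delta H$. A union bound over a $\delta\rho$-net shows that, with probability at least $1-n^{-3}$,
$$\sup_y|u(y)-\bar F|\le H/8\qquad\text{and}\qquad\Big|\frac1n\sum\mu_i-1\Big|\lesssim\sqrt{\frac{\log n}{n}}=o(H/L^2).$$
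Call this event $\mathcal G$. Each $C_i$ with $i\ge1$ is non-empty, and
$$u(y)\le v_i\le u(a_i)\quad\text{for }y\in C_i.\tag{7}$$
So $|v_i-\bar F|\le H/8$ on $\mathcal G$.

*Centering.* If $\bar F>3H/4$, then on $\mathcal G$ we have $V_0=0$ and $n\le(1-H/(8L^2))\sum\mu_i$. If $\bar F<H/4$, then $n\ge(1+H/(8L^2))\sum\mu_i$. Both are impossible. Hence, on $\mathcal G$, the cell $C_0$ is empty and all $v_i<H$. The vector $z=v-H/2$ then has the required volumes and maximum.

*Moments for $d\le3$.* By (6), $\mathbb E|u(y)-\bar F|^q\lesssim s^q$. On $\mathcal G$ we have $\mu_i\le2V_i$, so (7) gives
$$\sum\mu_i(\bar F-v_i)_+^q\le2\int|u-\bar F|^q.$$
For the other side, let $F_y^{-i}$ be computed without $a_i$. It is independent of $(a_i,\mu_i)$ and differs from $F_y$ by $O(s\mu_i)$. So $\mathbb E|F_y^{-i}-\bar F|^q\lesssim s^q$ for each $y$, and $v_i\le F^{-i}_{a_i}+O(s(1+\mu_i))$. Together these give $\|v-\bar F\|_q\lesssim s$.

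Finally, summing the volumes gives $\sum\mu_iz_i=L^2(\sum\mu_i-n)$ on $\mathcal G$. The right side has expected absolute value at most $L^2\sqrt n\le ns$. Hence $|\bar F-H/2|\lesssim s$. ∎

## 5 UPPER BOUND

For $d\le3$, the heights of Lemma 4.2 may be too large by a logarithmic factor. We remove this factor by combining several damping lengths.

**Lemma 5.1.** *Let $d\le3$ and $N^{1/10}\le L\le N$, or let $d\ge4$ and $L=N$. There are random vectors $z^+,z^-,x,\theta$ such that, on an event $\mathcal G$ of probability at least $1-n^{-2}$, the conclusions of Lemma 4.2 hold, $|z_i|/L^2\le\theta_i\le1/2$, and:*

*(a) $z_i^+\le Cs$ and $V_i^\circ(z^+)\ge(1-\theta_i)\mu_i$, while $z_i^-\ge-Cs$ and $V_i^\circ(z^-)\le(1+\theta_i)\mu_i$;*

*(b) $|x_i|\le Cs$ and $\sum(\mu_i-V_i^\circ(x))_+\le\sum\theta_i\mu_i$;*

*(c) $\|z^\pm\|_q+L^2\|\theta\|_q\lesssim s$ and $|z_i^\pm|\lesssim s\log n$; if $d\ge4$, then $|z_i^\pm|+L^2\theta_i\lesssim s$ for every $i$;*

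*(d) every $y\in\mathbb T$ satisfies $\min_ic(a_i,y)\le Cs$.*

**Proof:** Property (d) follows from a union bound over empty cubes, because $s\ge(\log n)^{2/d}$. For $d\ge4$, take $z^\pm=x=z$ and $\theta_i=|z_i|/L^2$.

Let $d\le3$. Let $z^j$ be given by Lemma 4.2 with $L_j=2^{-j}L$, for $0\le j\le J=\lceil2\log_2\log n\rceil$, and intersect the events. Then $\|z^j\|_q\lesssim2^{-j/2}s$ and $\max|z_i^J|\lesssim s$. Put $t_0=0$ and $t_j=t_{j-1}+2^{-j/4}s$.

Call $j$ *active* at $i$ if $j=0$ or $|z_i^j-z_i^{j-1}|\ge2^{-j/4}s$. Let $\theta_i$ be the sum of $|z_i^j|/L_j^2$ over the active $j$. This sum is $o(1)$ on $\mathcal G$. For $j\ge1$, the indicator of being active is at most $(2^{j/4}|z_i^j-z_i^{j-1}|/s)^8$. Hölder's inequality therefore gives
$$L^2\|\theta\|_q\lesssim\sum_j4^j\,2^{-j/2}\,2^{-2j}s\lesssim s.$$

Set $z^+=\min_j(z^j+t_j)$ and $z^-=\max_j(z^j-t_j)$, coordinatewise. An index $j$ that attains the minimum at $i$ is active, and the cell of $i$ for $z^+$ contains its cell for $z^j$. The symmetric statement holds for $z^-$. This proves (a) and (c).

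For (b), start with $x=z^0$. For $j=1,\dots,J$, replace $x$ by $\min(x,z^j+t_j)$ and then by $\max(x,z^j-t_j)$. After round $j$ we have $|x_i-z_i^j|\le t_j$. So coordinate $i$ changes in round $j$ only if $j$ is active at $i$, and at the end $|x_i|\lesssim s$.

By the same cell inclusions, the minimum increases $\sum(\mu_i-V_i^\circ(x))_+$ by at most the sum of $\mu_i|z_i^j|/L_j^2$ over the changed coordinates. The maximum increases $\sum(V_i^\circ(x)-\mu_i)_+$ by at most the corresponding sum. These two quantities differ by the constant $n-\sum\mu_i$, so (b) follows. ∎

**Lemma 5.2.** *Take $L=N$. Then $\lambda_1\lesssim s$, and there are optimal dual weights of size $O(s)$. This holds with probability at least $1-\eta$ if $d\le3$, and at least $1-n^{-2}$ if $d\ge4$.*

**Proof:** Apply Theorem 3.1(A) to the first $n-1$ points of $B$. After multiplying the cell masses by an independent Gamma variable, we may write $V_i^\circ(v)=n\mu_i/\sum\mu_j$. Shift $v$ so that $u=\max_{i\ge1}(v_i-c(a_i,\cdot))$ has minimum $0$, and let $\Lambda=\max v_i$. Then $v\ge0$ and $\Lambda\le dN^2/8$. By (d), $\min v_i\lesssim s$.

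The last point of $B$ lies in some cell, and the others can be matched to the remaining options. So a perfect matching uses only best options, and $(v,-u)$ is an optimal dual solution. Weak duality gives $w_{n-1}\ge w_n-\Lambda$. It remains to show that $\Lambda\lesssim s$.

Let $\langle\cdot\rangle$ be the average with weights $V_i^\circ(v)/n$, and put $\theta_i'=C(\theta_i+|n^{-1}\sum\mu_j-1|)$. With the stated probability,
$$\langle|z^\pm|\rangle\lesssim s,\qquad\langle(\theta')^{d+1}\rangle^{1/(d+1)}\lesssim s/N^2.\tag{8}$$
For $d\le3$ this is Markov's inequality, and for $d\ge4$ it holds on $\mathcal G$. Suppose that $\Lambda/s$ exceeds a sufficiently large constant.

*Many heights are near each extreme.* Apply Lemma 2.2 to the ordered pairs $(z^+,v)$ and $(v,z^-+\Lambda)$. To do so, add $dN^2$ to all heights, which makes option $0$ irrelevant. Take $H=2dN^2$, $K=1$, $R^2=640H$ and $M=\max f_i$. By (a), $M\ge0.9\Lambda$ in both cases, and the volume hypothesis holds with $\theta'$.

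Each point has $O(1)$ lifts in the ball. So $S=\{j:f_j\ge0.9M\}$ satisfies
$$\big\langle1_S\,(1+\theta'N^2/\Lambda)^d\big\rangle\gtrsim1.$$
By (8), $\langle1_S\rangle\gtrsim1$. On $S$ we have $v_j\ge0.81\Lambda+z_j^+$ in the first case, and $v_j\le0.19\Lambda+z_j^-$ in the second. By (8) again, both $\{v_j\ge3\Lambda/4\}$ and $\{v_j\le\Lambda/4\}$ have weight $\gtrsim1$. Hence
$$\langle|v-t|\rangle\gtrsim\Lambda\quad\text{for every }t\in\mathbb R.\tag{9}$$

*Most heights are close to one value.* Now compare the pair $(z,v)$, so that $f=v-z$. Their cell volumes differ by a relative amount $O(\theta'_i)$, and $|f_i|\le\Lambda+N^2\theta_i'$. By (8),
$$\frac1n\int(f_{I'}-f_I)=\frac1n\sum f_i(V_i'-V_i)\lesssim\frac{\Lambda s}{N^2}.$$
Let $\bar g$ be the mean of $g$. Lemma 2.1 and the $L^1$ Poincaré inequality give $n^{-1}\int|g-\bar g|\lesssim\sqrt{\Lambda s}$. Since $f_I\le g\le f_{I'}$ and $\langle|z|\rangle\lesssim s$, we get $\langle|v-\bar g|\rangle\lesssim\sqrt{\Lambda s}$. Together with (9), this gives $\Lambda\lesssim s$. ∎

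**Lemma 5.3.** *Let $d\le3$ and $N^{1/10}\le L\le N$. For $\lambda=C's$ with $C'$ a large constant, $\mathbb EU(\lambda)\lesssim nL^{-d/2}$.*

**Proof:** On $\mathcal G$, the heights $x+\lambda/2$ lie in $[\lambda/4,\lambda]$. By (d), their cell $C_0$ is empty. Let $v$ solve (4) with cap $\lambda$ and no damping, and put $S=\{i\ge1:v_i\ge x_i+\lambda/2\}$. Every point with a positive deficit belongs to $S$. By (3) and (b),
$$\sum_ir_i=\sum_{i\in S}(\mu_i-V_i)\le\sum_{i\in S}(\mu_i-V_i^\circ(x))\le\sum_i\theta_i\mu_i.$$
The complement of $\mathcal G$ contributes $O(1)$ to the expectation. So $m(\lambda)\lesssim ns/L^2=nL^{-d/2}$. Now apply (5), noting that $\sqrt n\le nL^{-d/2}$. ∎

**Passing to a smaller torus:** Write $U_n$ to show the sample size. For $n'=(N')^d\le n$ and $\rho=\sqrt{2\lambda}$, we claim that
$$\frac{\mathbb EU_n(\lambda)}n\le\frac{\mathbb EU_{n'}(\lambda)}{n'}+O\Big(\frac\rho{N'}+\frac{N'}N+\frac1{\sqrt{n'}}\Big).\tag{10}$$
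We may assume $\rho<N'/2$. Replace all samples by Poisson processes of intensity one. In the large torus, keep only the points in $\lfloor N/N'\rfloor^d$ cubes of side $N'-\rho$ that are separated by distance $\rho$. In the small torus, keep one such cube. No edge longer than $\rho$ is used, so the cubes give separate, identically distributed problems. Each inserted or deleted point changes $U$ by at most one, which proves (10).

**Proof of the upper bound in Theorem 1.1:** Let $K$ be large in terms of $d$ and $\eta$. We use $\lambda_k\le\lambda_1$ and $\Pr[\lambda_k>\lambda]\le\mathbb EU(\lambda)/k$.

Let $d\ge4$ and $n'=\lceil Kn/k\rceil^{2d}$. If $n\le(n')^2$, then $\log n\lesssim\log(n/k)$ and Lemma 5.2 suffices. Otherwise, let $\lambda$ be the bound of Lemma 5.2 for $n'$ points, which has the required order. Then $\mathbb EU_{n'}(\lambda)\le1$, and (10) gives $\mathbb EU_n(\lambda)\lesssim n(n')^{-1/(2d)}\le k/K$.

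Let $d\le3$ and $L=(Kn/k)^{2/d}$. If $L\ge N$, then $k\le K\sqrt n$ and Lemma 5.2 suffices. Otherwise take $\lambda=C'L^{2-d/2}$. If $N\le L^{10}$, apply Lemma 5.3 directly. If $N>L^{10}$, apply it with $n'=\lceil L^{5d}\rceil$ points and use (10). In both cases, $\mathbb EU_n(\lambda)\lesssim nL^{-d/2}=k/K$. ∎

## 6 LOWER BOUND

**Isolated points:** A point of $A$ is free if no point of $B$ lies within $\rho=\sqrt{2\lambda}$ of it. For $\lambda=c(\log(n/k))^{2/d}$ with $c$ small, this gives
$$\mathbb EU(\lambda)\ge n^{3/4}k^{1/4}\ge2^{3/4}k.$$
By (1), $\lambda_k>\lambda$ with probability tending to one. This settles $d\ge5$. It also settles every dimension when $n/k$ is bounded.

For $d\le4$, we may now assume that $n/k$ is large. Since $\lambda_k$ is non-increasing in $k$, we may also assume that $k\ge K\sqrt n$ for a large $K=K(d,\eta)$. By (1) and (5), it suffices to find $\lambda$ of the required order with $m(\lambda)\ge3k$. In this section (4) has cap $\lambda$ and no damping, and $L$ denotes the scale of a test function.

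**Dimensions $d\le3$:** Let $\max(1,\rho)\le L\le N/10$, and let $\zeta\ge0$ be a fixed smooth bump dilated to radius $L$. Taylor's formula and $0\le u\le\lambda$ give
$$\int[\zeta(Ty)-\zeta(y)]\,dy=-\int u\,\Delta\zeta+O(\lambda L^{d-2})=O(\lambda L^{d-2}).$$
Put $\xi=\sum\mu_i\zeta(a_i)-\int\zeta$. By (2),
$$\sum r_i\zeta(a_i)\ge\xi_+-O(\lambda L^{d-2}).$$
The variable $\xi$ has mean zero, variance $\gtrsim L^d$ and fourth moment $\lesssim L^{2d}$. So $\mathbb E\xi_+\gtrsim L^{d/2}$. By translation invariance, the left side has mean $(m(\lambda)/n)\int\zeta$.

For $\lambda=cL^{2-d/2}$ with $c$ small, we conclude that $m(\lambda)\gtrsim nL^{-d/2}$. Take $L$ to be a small multiple of $(n/k)^{2/d}$.

**Dimension four:** We show that a slight increase of the capacities, spread over many scales, forces unserved mass. Let $\lambda$ be large and let $L=e^{K'\lambda}\le N/10$, where $K'$ is a large constant. Put $\ell(y)=\rho+|y|$.

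Choose a smooth $\zeta\ge0$ that is supported in $|y|\le2L$ and equals $|y|^{-2}$ for $\rho\le|y|\le L$. Choose it so that $\zeta\lesssim\ell^{-2}$ and $|\nabla^2\zeta|\lesssim\ell^{-4}$. Then $\zeta\le1/2$. Because $|y|^{-2}$ is harmonic away from the origin, $\int|\Delta\zeta|\lesssim1$.

Let $v$ and $v'$ be solutions for the capacities $\mu_i$ and $\mu_i'=(1+\zeta(a_i))\mu_i$. Define
$$X=\int\ell^{-4}|\nabla g|,\qquad Y=\sum\mu_i\,\zeta(a_i)\,\ell(a_i)^{-3}.$$
Since $\int\ell^{-5}\lesssim1/\rho$, we have $\mathbb EY\lesssim1/\rho$. Condition (4) gives $f_i(V_i'-V_i)\le\lambda(\mu_i'-\mu_i)$. Therefore
$$\lambda Y\ge\int\big[\ell(T'y)^{-3}f_{I'}-\ell(Ty)^{-3}f_I\big]\,dy\ge c\int\ell^{-3}\beta-C\lambda X.$$
Apply Lemma 2.1 on a partition into cubes of side between $\rho$ and $2\rho$, and use Cauchy–Schwarz. This gives
$$X^2\lesssim\rho^{-1}\int\ell^{-3}\beta\lesssim\rho(X+Y),$$
so $X\lesssim\rho+Y$. Since $T'-T=\nabla g$ and $|g|\le\lambda$,
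$$\int[\zeta(T'y)-\zeta(Ty)]\,dy=-\int g\,\Delta\zeta+O(\rho X)\lesssim\lambda+\rho Y.$$
By (2), the left side is at least $\sum\mu_i\zeta(a_i)^2-\sum r_i'\zeta(a_i)-\int_{C_0}\zeta$. Taking expectations, for $K'$ large,
$$\mathbb E\sum r_i'\zeta(a_i)+\mathbb E\int_{C_0}\zeta\ \ge\ \int\zeta^2-O(\lambda)\ \ge\ 1.\tag{11}$$

Put $\varepsilon=m(\lambda)/n$. Mass balance gives $\mathbb EV_0=m(\lambda)$. So both $\int_{C_0}\zeta$ and $Z=\sum r_i\zeta(a_i)$ have mean $\varepsilon\int\zeta\lesssim\varepsilon L^2$. Also $\mathbb EZ^3\lesssim L^6$, because $r_i\le\mu_i$.

The density $\mathcal L$ of the law of $(A,\mu')$ with respect to that of $(A,\mu)$ satisfies
$$\mathbb E\mathcal L^2=\Big(\frac1n\int\frac1{1-\zeta^2}\Big)^n\le\exp\Big(2\int\zeta^2\Big)\le L^{O(1)}.$$
The first term of (11) equals $\mathbb E[Z\mathcal L]$, which is at most $(\mathbb EZ)^{1/4}(\mathbb EZ^3)^{1/4}(\mathbb E\mathcal L^2)^{1/2}$. Hence (11) forces $\varepsilon\ge L^{-O(1)}=e^{-O(\lambda)}$.

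For $\lambda=c\log(n/k)$ with $c$ small, we get both $L\le N/10$ and $m(\lambda)\ge3k$. This completes the proof of Theorem 1.1. ∎

## 7 APPENDIX

### 7.1 DETAILS FOR SECTION 2

**Proof of Lemma 2.1:** Evaluate option $I(y)$ at $y+h$ and option $I'(y)$ at $y-h$, both with the heights $v'$. For almost every $y$,
$$u'(y+h)\ge u'(y)-\beta(y)+\nabla u(y)\cdot h-|h|^2/2,$$
$$u'(y-h)\ge u'(y)-\nabla u'(y)\cdot h-|h|^2/2.$$
Add these with $h=\pm te$, where $e$ is a coordinate vector and $t>0$. We get $t|\partial_eg|\le\beta+\psi$, where
$$\psi(y)=u'(y+te)+u'(y-te)-2u'(y)+t^2\ge0.$$
Because $u'$ is $\rho$-Lipschitz, its second difference integrates to at most $2\rho t^2$ along any segment parallel to $e$. Along a full circle it integrates to zero. So $\int_Q\psi\le3t^2|Q|$, and
$$\int_S|\partial_eg|\le t^{-1}\int_S\beta+3t|Q|.$$
Optimize over $t$ and sum over $e$. ∎

**Proof of Lemma 2.2:** Put $\tau=32KM/R^2$. Then $\tau H\le M/20$, and $\tau\le1/20$ because $M\le H$. For $z$ within distance $R/\sqrt{320K}$ of $a_i$, let $j$ maximize
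$$\phi_z(j)=f_j+\tau(v_j-|a_j-z|^2/2)$$
over the points within distance $R$ of $a_i$. Then $\phi_z(j)\ge\phi_z(i)\ge0.95M$. It follows that $j\in S$ and $|a_j-z|\le R/4$.

Take $y\in C_j$ and put $y'=(1-\tau)y+\tau z$. Then $|y'-a_i|\le R/2$. For every point $a_l$,
$$v_l'-\tfrac12|a_l-y'|^2=(1-\tau)\big(v_l-\tfrac12|a_l-y|^2\big)+\phi_z(l)+\tfrac12\tau(1-\tau)|y-z|^2.$$
Among the points within $R$ of $a_i$, this value is largest for $l=j$, where it is positive. For all other points it is negative. Hence $y'\in C_j'$.

Let $Z_j$ be the compact set of those $z$ for which $j$ is a maximizer. We have shown that $(1-\tau)C_j+\tau Z_j\subseteq C_j'$. If $Z_j$ is non-empty, the Brunn–Minkowski inequality gives
$$(1-\tau)V_j^{1/d}+\tau|Z_j|^{1/d}\le(V_j')^{1/d}.$$
Since $(V_j')^{1/d}\le(1+\theta_j)V_j^{1/d}$, we get $|Z_j|\le(1+\theta_j/\tau)^d\min(V_j,V_j')$. The sets $Z_j$ cover a ball of volume $\gtrsim R^d$, and $1/\tau\le R^2/M$. ∎

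### 7.2 PROOF OF LEMMA 3.2

Put $\epsilon=1/(n+1)$ and consider the following transportation problem. Each $b\in B$ ships one unit. Option $0$ accepts any amount at cost $0$. Option $i$ accepts at most $k_i+1-\epsilon$, at unit cost $c_i(b)-\lambda$. By complementary slackness, $v\le\lambda$ is an optimal dual vector exactly when some feasible plan uses only best options and fills every $i$ with $v_i<\lambda$.

Take an optimal $v$ and such a plan. Almost surely the graph has no cycle. Indeed, a cycle would force a sum of terms $c_i(b)-c_j(b)$, over distinct points $b$, to lie in $\{0,\pm\lambda\}$. The graph is connected, because a component without the root would have integer supply and non-integer demand. So it is a tree.

Consider an edge with $p$ non-root options below it. Conservation of flow modulo $1$ determines its flow:

- an edge from a point to a child option carries $1-p\epsilon$;
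- an edge from a point to its parent carries $p\epsilon$ if $p\ge1$, and $1$ if the point is a leaf.

A point with $q\ge1$ children therefore ships $q$ units, so $q=1$. A non-root option with $\ell$ leaves receives $\ell+1-\epsilon$, so $\ell=k_i$. An option of height $\lambda$ with $\ell$ leaves receives at least $\ell$, so $\ell\le k_i$. Thus $v$ is $k$-tight.

Conversely, let $v$ be $k$-tight. The same formulas define a plan that is positive on every tree edge and fills every non-root option. An option of height $\lambda$ receives at most $k_i+(n-1)\epsilon$, which is less than its capacity. So the plan is feasible and optimal. Complementary slackness with this plan forces every optimal dual vector to equal $v$. ∎

### 7.3 PROOF OF LEMMA 4.1

Let $\Omega$ be the ball and $y_0$ its center. Define
$$P(x)=|\Omega|\,\Gamma(x)+\rho^{d+2}x^{-d},\qquad\ell_i=40\cdot2^{d/2}\rho+|a_i-y_0|.$$
The function $P$ is decreasing, and $P(x/2)\le2^dP(x)$.

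**First step (moving the perturbation to $\Omega$):** For $t\ge0$, let
$$\Phi(\mu,t)=\min_{v\in[0,H]^n}\Big[\int(1+t1_\Omega)\,u-\sum_i\mu_i\int_0^{v_i}\sigma\Big].$$
Let $v$ and $v'$ be the minimizers at $t$ and at $0$. We will show that, for all positive capacities,
$$0\le f_i=v_i'-v_i\lesssim tP(\ell_i).\tag{12}$$

This implies the lemma. By the envelope theorem, $\partial\Phi/\partial\mu_k=-\int_0^{v_k}\sigma$. So by (12), $(\Phi(\mu,t)-\Phi(\mu,0))/t$ is $O(P(\ell_k))$-Lipschitz in $\mu_k$, and by continuity this extends to $\mu_k=0$. As $t\downarrow0$, the quotient tends to $|\Omega|F_{y_0}$. At $\mu_k=0$, every minimizer has the function $u$ of the problem without $a_k$. Finally, $P(\ell_k)/|\Omega|\lesssim G(a_k-y_0)$.

To see that $f\ge0$, suppose $f_i<0$. Then $V_i'=\mu_i\sigma(v_i')>\mu_i\sigma(v_i)\ge V_i$. Summing over all such $i$ contradicts (3), with the roles of $v$ and $v'$ exchanged.

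If $f_i>0$, the optimality conditions give $V_i+t|C_i\cap\Omega|=\mu_i\sigma(v_i)$. Hence
$$V_i>0\qquad\text{and}\qquad V_i'-V_i\le t|C_i\cap\Omega|-\mu_if_i/L^2.\tag{13}$$

**Second step (a bound on averages):** For $M>0$, put $\hat f=\min(f,M)$ and $\hat g=\min(g,M)$. Then
$$\sum\hat f_i(V_i'-V_i)=\int(\hat f_{I'}-\hat f_I)\ge\int_{\{g<M\}}\beta,\qquad\int\hat g^2\le\sum V_i'\hat f_i^2\le2\sum\mu_i\hat f_i^2.$$
Multiplying (13) by $\hat f_i$ and summing gives
$$\int_{\{g<M\}}\beta+L^{-2}\int\hat g^2\lesssim t|\Omega|M.$$
Let $h(y)$ be the average of $\hat g$ over the cube of side $\rho$ centered at $y$. By Lemma 2.1,
$$\int|\nabla h|^2+L^{-2}\int h^2\lesssim t|\Omega|M.$$
Apply the Sobolev inequality on cubes of side comparable to $L$ and sum. For $q=2$ and for $q=2d/\gamma$, this gives
$$\|h\|_{L^q(\mathbb T)}^2\lesssim L^{2-d+2d/q}\,t|\Omega|M.$$
Let $W$ be a lifted ball of radius $2R$, where $\rho\le R\lesssim N$. The integral of $\hat g$ over $W$ is at most the integral of $h$ over a concentric ball of radius $O(R)$. Hölder's inequality, with the better of the two exponents, gives
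$$\Big(R^{-d}\int_W\hat g\Big)^2\lesssim t|\Omega|M\,\Gamma(R).\tag{14}$$

**Third step (a pointwise bound):** Let $i$ maximize $f_i/P(\ell_i)$, and put $M=f_i$ and $R=\ell_i/2$. We may assume $M\ge tP(\ell_i)$. Every point $a_j$ within $R$ of $a_i$ has $\ell_j\ge\ell_i/2$, and so $f_j\le2^dM$.

By (13), Lemma 2.2 applies with $K=2^d$. We take $\theta_j=t$ if $|a_j-y_0|\le2\rho$, and $\theta_j=0$ otherwise. If a point of the first kind lies within $R$ of $a_i$, then $R\lesssim\rho$ and $M\gtrsim t\rho^2$. So $\theta_jR^2/M\lesssim1$ in all cases.

The cells $C_j$ with $j\in S$ therefore have total volume $\gtrsim R^d$. They lie within $2R$ of $a_i$, and $g\ge f_j\ge0.9M$ on them. Now (14) gives $M^2\lesssim t|\Omega|M\,\Gamma(R)$. So $M\lesssim tP(\ell_i)$, which proves (12). ∎

### 7.4 PROOFS OF THE COROLLARIES

**Proof of Corollary 1.2:** The stated $\alpha$ is the largest minimizer of $\omega(\alpha)-t\alpha$. An optimal plan there uses no edge of cost above $t$, so it avoids the outliers. Its mass is therefore the same as for the inliers alone, and that mass is non-decreasing in $t$.

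Pad the inliers to $n$ independent uniform points. By Theorem 1.1, with probability at least $1-\eta$, fewer than $k$ of them are free at the threshold $C\,R_d(n,k)$. Deleting a padded point lowers the size of the matching by at most one, so it does not increase the number of free points on that side. ∎

**Proof of Corollary 1.3:** The upper bound is Lemma 5.2, after rescaling. Conversely, if an optimal dual solution has sup-norm $x$, then weak duality gives $w_{n-1}\ge w_n-2x$. So $x\ge\lambda_1/2$, and Theorem 1.1 gives the lower bound. ∎
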